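# Lower Bounds for Strongly Polynomial Algorithms in Fisher's Market Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin computes an equilibrium of a linear Fisher market with $n$ buyers and goods in strongly polynomial time, using $O(n\log n)$ successive scaling phases. We prove two unconditional limits on improving this result. Both use the standard definition of strong polynomiality, in which data are accessed by the four arithmetic operations and comparisons, without rounding, and all numbers have polynomial size.

First, every strongly polynomial algorithm for linear Fisher markets needs $\Omega(n/\log n)$ successive rounds of comparisons, even if it is randomized and the data are integral. The same holds for maximum flow on $n$ nodes, where the previous bound on parallel time was Mulmuley's $\Omega(\sqrt n)$.

Second, suppose that we add a single buyer with a fixed elasticity of substitution $\sigma\in(0,\infty)$. A deterministic strongly polynomial algorithm that accepts rational data and determines which buyers purchase which goods exists if and only if $\sigma=1$.

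## 1 Introduction

In the market that Fisher described in 1891 (see [2]), buyers with fixed budgets compete for divisible goods. Eisenberg and Gale [7] characterized the equilibria for linear utilities by a convex program, and Devanur et al. [5] computed them combinatorially in polynomial time.

Orlin [16] gave the first strongly polynomial algorithm. It discovers the edges on which money is spent, at least one in every $O(\log n)$ scaling phases, and then computes the prices from these edges. Two questions arise from his paper. Must the edges be discovered in such a long sequence? And, as his closing section suggests, can the result be extended beyond linear utilities? In a nonlinear market the prices may be irrational, but the set of edges is still a finite object that an algorithm could hope to find.

We answer both questions with lower bounds. They rest on the requirement that a strongly polynomial algorithm keep its numbers short.

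### 1.1 The market model and the model of computation

There is a set $B$ of buyers and a set $G$ of goods, each in unit supply, and $n=|B|+|G|$. Buyer $i$ has a budget $e_i>0$ and a utility $U_{ij}\ge0$ for good $j$. Let $p_j$ be the price of $j$, and let $x_{ij}\ge0$ be the money that $i$ spends on $j$. The pair $(p,x)$ is an *equilibrium* if

i. $\sum_j x_{ij}=e_i$ for every buyer $i$;

ii. $\sum_i x_{ij}=p_j$ for every good $j$;

iii. $x_{ij}>0$ only if $j$ maximizes $U_{ij}/p_j$, in which case $(i,j)$ is an *equality edge*.

Every buyer values some good, and every good is valued by some buyer. The equilibrium prices are then positive and unique [7]. An *optimal edge set* is the set $\{(i,j):x_{ij}>0\}$ of an equilibrium.

A *$\sigma$-market*, for $0<\sigma<\infty$, has one further buyer $0$ with constant elasticity of substitution $\sigma$. For this buyer, (iii) is replaced by the requirement that $x_{0j}$ be proportional to $U_{0j}^{\sigma}p_j^{1-\sigma}$. This is the demand of the utility $(\sum_jU_{0j}y_j^{\rho})^{1/\rho}$ with $\rho=1-1/\sigma$, or of a Cobb–Douglas utility when $\sigma=1$. Equilibria exist and are the optima of a convex program [6].

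The *height* of a fraction $u/v$ in lowest terms is $H(u/v)=\max(|u|,|v|)$, and its *size* is $\log_2 H(u/v)$. Following [10, 19], an algorithm is *strongly polynomial* if

i. it accesses the data only by $+,-,\times,\div$ and comparisons;

ii. the number of these operations is bounded by a polynomial in $n$;

iii. on rational data, all numbers that it produces have size polynomial in the length of the input.

For each $n$ we view an algorithm as a tree. An *arithmetic step* introduces a rational constant or combines two available numbers, and never divides by zero. A *round* tests the signs of a list of available numbers and branches on all the outcomes at once. Each arithmetic step and each sign test is one *operation*. All other computation is free, and the leaves carry the answers. A randomized algorithm is a distribution over trees that all obey the stated resource bounds. It must be correct with probability at least $2/3$ on each input.

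A parallel algorithm of depth $R$ uses at most $R$ rounds. A round can also represent much more than a parallel step. For example, one round suffices to locate polynomially many numbers on grids of polynomially many points, after which any problem on the grid values is solved for free.

### 1.2 Related results

Strongly polynomial algorithms are known for spending constraint utilities [19], linear exchange markets [9] and Arctic auctions [8]. They have recently been announced for linear programming (see [14]).

Mulmuley [15] proved that minimum cost flow and maximum flow need parallel time $\Omega(\sqrt n)$ with polynomially many processors and no bit operations. He used parametric instances with exponentially many breakpoints, which go back to Zadeh [20] and Carstensen [3]. His theorem does not restrict the sizes of numbers, and the square root arises because degrees can double at every step. Karczmarz and Pilarski [12] describe near-linear depth as a barrier for strongly polynomial maximum flow, on the evidence of the circuit value problem.

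Hochbaum [11] showed that the solutions of certain nonlinear allocation problems cannot be approximated in strongly polynomial time. Her bound concerns numerical accuracy. It does not apply to optimal edge sets: for rational $\sigma$, quantifier elimination finds one in a number of operations that depends only on $n$.

In Koiran's weak model [13], polynomial degree is imposed by definition. Cucker, Shub and Smale [4] obtain lower bounds there from boundaries of high degree. A strongly polynomial algorithm need not have polynomial degree. For instance, it may square the number 2 until the result exceeds an input or $n$ squarings have been made. In the second case the input is exponentially long, and the algorithm may raise it to the power $2^n$. Our proofs must therefore derive degree bounds on the particular paths where they are needed.

### 1.3 Contributions of this paper

i. Every strongly polynomial algorithm, deterministic or randomized, that finds the prices or an optimal edge set of a linear market uses $\Omega(n/\log n)$ rounds (Theorem 3.1). This holds for integral data, with each buyer valuing at most three goods.

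ii. The same bound holds for strongly polynomial maximum flow (Corollary 3.1). In this model it rules out the depth $O(n^{1-\epsilon})$ discussed in [12].

iii. For fixed $\sigma\ne1$, no deterministic strongly polynomial algorithm finds an optimal edge set of every $\sigma$-market with rational data (Theorem 4.1). This holds even if all utilities are 0 or 1 and the valued pairs form a tree.

### 1.4 Overview of the lower bound on rounds

Orlin shows that an edge carrying much money survives all changes at much smaller scales. We use this idea to build a market in levels, each much poorer than the last. Each level folds the logarithm of a price ratio about a fixed point. As one utility varies, an edge in the last level enters and leaves the optimal set $2^{\Omega(n)}$ times.

We then show that a function of high degree takes a value of large size on every dense set of integers from a long enough interval. Hence the paths followed by most inputs compute only functions of polynomial degree. Each round can then cut an interval of inputs into only polynomially many pieces.

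### 1.5 Overview of the lower bound for one nonlinear buyer

We construct a market in which an edge is used exactly when $e_0$ is below a threshold determined by the other budgets. For rational $\sigma\ne1$, the threshold has exponential algebraic degree, yet many short rational inputs lie exactly on it. On such an input, a correct algorithm must compute a nonzero function that vanishes there.

The main difficulty is that a function of high degree might simplify when restricted to the threshold. We show that the first function whose degree passes a suitable bound cannot simplify. Its values therefore have exponential size.

## 2 Preliminaries

Given a family of inputs, we discard the paths of the tree that no input follows. If there are at most $W$ operations on each path, then at most $3^W$ paths remain.

Along a fixed path, every number is a rational function of the data. At any input following the path, this function has a representation whose denominator does not vanish, and its value is the number computed. This follows by induction, since there is no division by zero.

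The *degree* of a rational function in a variable is the larger of the degrees of its numerator and denominator in lowest terms. The degree of a sum, difference, product or quotient is at most the sum of the two degrees.

The next lemma converts size into degree. Its proof is a form of the determinant method of Bombieri and Pila [1]. It is essential that the bound does not depend on the coefficients of $f$.

**Lemma 2.1** *Let $\lambda$ be a positive integer, and let $X$ consist of at least $\lambda^9$ out of $\lambda^{10}$ consecutive integers. Suppose that $f\in\mathbb Q(t)$ has degree $d\le\lambda/12$ and no pole in $X$. Then $H(f(t))\ge\lambda^d$ for some $t\in X$.*

**Proof.** We may assume that $d\ge1$ and, after a translation, that $X\subseteq\{1,\dots,\lambda^{10}\}$. Write $f=P/Q$ with coprime $P,Q\in\mathbb Z[t]$. Put
$$m(t)=\max(|P(t)|,|Q(t)|),\qquad g(t)=\gcd(P(t),Q(t)),$$
so that $H(f(t))=m(t)/g(t)$.

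The $2d$ polynomials $t^jP$ and $t^jQ$, for $0\le j<d$, are linearly independent, because $P$ and $Q$ are coprime and one of them has degree $d$. They therefore form a basis of the polynomials of degree less than $2d$. For $\mathbf t=(t_1,\dots,t_{2d})$, let $A(\mathbf t)$ be the matrix whose $i$-th row lists their values at $t_i$. By Vandermonde's formula, there is a constant $c>0$ with
$$|\det A(\mathbf t)|=c\,V(\mathbf t),\qquad V(\mathbf t)=\prod_{i<j}|t_i-t_j|.$$

Let $\mathbf t$ and $\mathbf s$ each consist of $2d$ distinct points of $X$. The determinant of $A(\mathbf t)$ is a nonzero integer, and row $i$ is divisible by $g(t_i)$. Combining this with the expansion of $\det A(\mathbf s)$, we have
$$\prod_i g(t_i)\le cV(\mathbf t),\qquad cV(\mathbf s)\le(2d)!\,\lambda^{10d(d-1)}\prod_i m(s_i).\tag{1}$$

We now choose the points of $\mathbf t$ close together and those of $\mathbf s$ far apart. Divide $\{1,\dots,\lambda^{10}\}$ into $\lambda^8$ blocks of $\lambda^2$ consecutive integers. Call a block *rich* if it has at least $2d$ points of $X$. The other blocks contain fewer than $2d\lambda^8\le\lambda^9/6$ points of $X$ in total. So there are more than $\lambda^7/2\ge6d\lambda^6$ rich blocks.

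By taking every $(2\lambda^6)$-th rich block, we obtain $2d$ rich blocks at mutual distances at least $\lambda^8$. Let $s_i$ minimize $m$ over the points of $X$ in the $i$-th of these. Take $t_1,\dots,t_{2d}\in X$ from the block for which $m(s_i)$ is largest. Then
$$\prod_i m(t_i)\ge\prod_i m(s_i),\qquad V(\mathbf s)/V(\mathbf t)\ge\lambda^{6d(2d-1)}.$$
Since $(2d)!\le\lambda^{2d}$, the inequalities (1) give
$$\prod_iH(f(t_i))\ge\lambda^{6d(2d-1)-10d(d-1)-2d}\ge\lambda^{2d^2}.$$
One of the $2d$ factors is at least $\lambda^d$. ■

## 3 A lower bound on the number of rounds

### 3.1 The folding market

Let $k\ge1$, $\delta=1/100$ and $c_\ell=1+3^{-\ell}$. Then $c_{\ell+1}^2\le c_\ell$, and so $\prod_\ell c_\ell\le c_1^2<2$.

For $r\in[1,2]$, the linear market $\mathrm{Fold}_k(r)$ has goods $a_\ell$ and $b_\ell$ at each level $\ell=0,\dots,k$. Its buyers are a root and three buyers at each level $\ell=1,\dots,k$.

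| Buyer | Budget | Nonzero utilities |
|---|---|---|
| root | $3$ | $r$ for $a_0$; $1$ for $b_0$ |
| $u_\ell$ | $10\delta^\ell$ | $1$ for $a_{\ell-1}$; $\delta$ for $a_\ell$ |
| $v_\ell$ | $10\delta^\ell$ | $1/c_\ell$ for $b_{\ell-1}$; $\delta$ for $a_\ell$ |
| $w_\ell$ | $10\delta^\ell$ | $1$ for $a_{\ell-1}$; $1/c_\ell$ for $b_{\ell-1}$; $\delta$ for $b_\ell$ |

Thus $n=5k+3$.

**Lemma 3.1** *The equilibrium prices satisfy $p(a_0)=r\,p(b_0)$ and, for $1\le\ell\le k$,*
$$p(a_\ell)=\delta\max\{p(a_{\ell-1}),c_\ell p(b_{\ell-1})\},\qquad p(b_\ell)=\delta\min\{p(a_{\ell-1}),c_\ell p(b_{\ell-1})\}.$$

**Proof.** Define prices by these formulas, choosing $\beta=p(b_0)$ so that the prices sum to the total budget. It suffices to find a matching allocation.

The ratios $r_\ell=p(a_\ell)/p(b_\ell)$ satisfy
$$r_\ell=\max\{r_{\ell-1}/c_\ell,\;c_\ell/r_{\ell-1}\},\tag{2}$$
so they all lie in $[1,2]$. Hence $p(b_\ell)/p(b_{\ell-1})\in[\delta,\delta c_\ell]$, and $\delta^\ell\beta\le p(b_\ell)\le2\delta^\ell\beta$. The prices sum to between $2\beta$ and $3.1\beta$, and the budgets sum to between $3.3$ and $3.4$. Therefore $1\le\beta\le2$, and both prices at level $\ell$ lie in $[\delta^\ell,8\delta^\ell]$.

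We allocate money for $\ell=k,k-1,\dots,1$. A good at level $\ell$ is valued by at most two buyers of level $\ell+1$, who together have $0.2\delta^\ell$. Its unpaid balance is thus positive and less than $10\delta^\ell$.

Buyer $w_\ell$ pays the balance of $b_\ell$. The balance of $a_\ell$ is paid by $u_\ell$ if $r_{\ell-1}\ge c_\ell$, and by $v_\ell$ otherwise. Buyers $u_\ell$ and $v_\ell$ spend their remaining money on $a_{\ell-1}$ and $b_{\ell-1}$, respectively. Buyer $w_\ell$ spends the remainder on $b_{\ell-1}$ if $r_{\ell-1}\ge c_\ell$, and on $a_{\ell-1}$ otherwise. By the price formulas, all these edges are equality edges.

Finally, the root pays the balances of $a_0$ and $b_0$, again on equality edges. This uses exactly its budget, since total prices equal total money. ■

Only $u_k$ and $v_k$ value $a_k$. If $r_{k-1}>c_k$, then $(v_k,a_k)$ is not an equality edge, so $(u_k,a_k)$ is in every optimal edge set. If $r_{k-1}<c_k$, then $(u_k,a_k)$ is in none.

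### 3.2 Switching points

Let $\gamma_\ell=\ln c_\ell$. A *switching point* is one of the numbers $\tau=\prod_{\ell=1}^kc_\ell^{\epsilon_\ell}$, where $\epsilon_1=1$ and $\epsilon_2,\dots,\epsilon_k\in\{-1,1\}$. The next lemma is the familiar doubling of oscillations under repeated folding (see, e.g., [18]).

**Lemma 3.2** *The $2^{k-1}$ intervals $\{r:|\ln(r/\tau)|<\gamma_k\}$ are disjoint and lie in $[1,2]$. In each of them, $r_{k-1}-c_k$ is positive on one side of $\tau$ and negative on the other.*

**Proof.** Since $\gamma_\ell\ge2\gamma_{\ell+1}$, downward induction gives $\gamma_\ell\ge\gamma_k+\sum_{j=\ell+1}^k\gamma_j$.

Write $\ln r=\sum_j\epsilon_j\gamma_j+h$ with $|h|<\gamma_k$, and put $y_\ell=\sum_{j>\ell}\epsilon_j\gamma_j+h$. For $0\le\ell<k$, the number $y_\ell$ has sign $\epsilon_{\ell+1}$. The signs can thus be recovered from $r$ one at a time, which proves disjointness. Also $0<\ln r<2\gamma_1<\ln2$.

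By (2), $\ln r_\ell=|\ln r_{\ell-1}-\gamma_\ell|$. Induction gives $\ln r_\ell=\epsilon_{\ell+1}y_\ell$ for $\ell<k$. In particular, $\ln r_{k-1}=\gamma_k+\epsilon_kh$. ■

### 3.3 The number of rounds

**Theorem 3.1** *Let $n=5k+3$. Suppose that a possibly randomized algorithm finds an optimal edge set of every linear market with $n$ buyers and goods and integral data, using at most $W$ operations and $R$ rounds. Suppose that its numbers have size at most $S$ whenever the data have size at most $C_0(n+W)$, where $C_0$ is a suitable absolute constant. Then*
$$R>\frac{k-3}{\log_2(2S+1)}.$$
*In particular, every strongly polynomial algorithm for an optimal edge set, or for the equilibrium prices, uses $\Omega(n/\log n)$ rounds.*

We first prove a lemma that does not refer to markets. The counting of intervals follows Mulmuley [15]. The new ingredient is the bound on degrees.

**Lemma 3.3** *Let $W\ge1$, $\lambda=12\cdot3^W$ and $K=\lambda^{10}$. Consider inputs whose data are affine functions of an integer $t$, with rational coefficients. Suppose that there are $M$ disjoint windows $[\theta-K,\theta+K]$, in each of which no answer is correct both for some $t<\theta$ and for some $t>\theta$. If a randomized algorithm solves the inputs in these windows within $W$ operations, $R$ rounds and size $S$, then $(2S+1)^R>M/4$.*

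**Proof.** Each half $[\theta-K,\theta)$ or $(\theta,\theta+K]$ of a window contains $K$ integers. Choose $t$ uniformly from all these integers. By averaging, some tree of the algorithm errs with probability at most $1/3$. Fix this tree.

Call a path *heavy* if at least $K/\lambda$ integers from some half-window follow it. Call an input heavy if its path is heavy. There are at most $3^W$ paths, so at least $11/12$ of the inputs in every half-window are heavy.

Every function of $t$ computed on a path has degree at most $2^W\le\lambda/12$. On a heavy path, Lemma 2.1 improves this bound to $S/\log_2\lambda\le S/W$. The nonzero functions tested in one round of a heavy path therefore have at most $2S$ zeros and poles in total.

We claim that, by deleting points, we can cut the real line into at most $(2S+1)^j$ open intervals so that heavy inputs in the same interval have the same outcomes in the first $j$ rounds. This is clear for $j=0$. Given the intervals for $j$, consider one that contains heavy inputs. These inputs all reach the same leaf or the same next round. In the second case, cut the interval at the zeros and poles of the nonzero functions tested in that round. There are at most $2S+1$ pieces, and the signs are constant on each. This proves the claim.

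Suppose that $(2S+1)^R\le M/4$. Then at least three quarters of the windows contain no deleted point. In such a window all heavy inputs receive the same answer, and that answer is wrong throughout one half. The probability of error is at least $\frac34\cdot\frac12\cdot\frac{11}{12}>\frac13$, a contradiction. ■

**Proof of Theorem 3.1.** Take $K$ as in Lemma 3.3, put $N=3^{k+2}K$, and consider $\mathrm{Fold}_k(t/N)$ for integers $t\in[N,2N]$. Multiply the root's utilities by $N$, the utilities of the level $\ell$ buyers by $100(3^\ell+1)$, and all budgets by $100^k$. This preserves the optimal edge sets. The data are now integers of size $O(k+W)$, and only the utility $t$ varies.

Place a window at $\theta=N\tau$ for each switching point $\tau$. Within this window,
$$|\ln(t/(N\tau))|\le2K/N<3^{-k}/2\le\gamma_k.$$
By Lemma 3.2, the windows are disjoint. The edge $(u_k,a_k)$ is in every optimal edge set on one half of each window, and in none on the other half. Lemma 3.3 with $M=2^{k-1}$ gives the bound on $R$.

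For a strongly polynomial algorithm, $W$ is polynomial in $n$, and hence so is $S$. If the algorithm outputs prices, one further round compares $p(a_{k-1})$ with $c_kp(b_{k-1})$, and Lemma 3.3 applies to the result of that comparison. ■

### 3.4 Maximum flows

We use the following result of Carstensen [3], with the bound on the coefficients given by Mulmuley [15]. There are $n$-node networks with capacities $c_e+\tau d_e$, where $c_e$ and $d_e$ are integers of size polynomial in $n$, such that the minimum cut value has $2^{\Omega(n)}$ breakpoints in an interval of $\tau$ on which all capacities are nonnegative.

**Corollary 3.1** *Every strongly polynomial algorithm for maximum flow or minimum $s$–$t$ cut, deterministic or randomized, uses $\Omega(n/\log n)$ rounds on $n$-node networks with integral capacities.*

**Proof.** The breakpoints are rationals of polynomial size, so they are at least $2^{-\mathrm{poly}(n)}$ apart. The minimum cut value is concave in $\tau$, so no cut is minimum at points on both sides of a breakpoint.

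Use the capacities $Nc_e+td_e$ with $N=2^{\mathrm{poly}(n)}K$. Place a window at $N\tau$ for every breakpoint $\tau$ except the first and the last. Lemma 3.3 gives the bound for minimum cut. Given a maximum flow, one round of tests on the residual capacities determines a minimum cut. ■

## 4 A lower bound for one nonlinear buyer

### 4.1 The threshold market

The $\sigma$-market $\mathrm{Threshold}_k(e_0,\dots,e_k)$ has goods $1,\dots,k,g,h$. All nonzero utilities equal 1, and the buyers are as follows.

i. For $1\le j\le k$, the linear buyer $j$ has budget $e_j$ and values only good $j$.

ii. The linear buyer $b$ has budget 1 and values $g$ and $h$.

iii. The nonlinear buyer $0$ has budget $e_0$ and values $1,\dots,k$ and $g$.

Thus $n=2k+4$, and the valued pairs form a tree.

For $e,\kappa>0$, let $\pi(e,\kappa)$ be the unique $p>0$ with $e/p+\kappa p^{-\sigma}=1$. It is continuous, and strictly increasing in $\kappa$. Define
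$$\theta(e_1,\dots,e_k)=1+\sum_{j=1}^k\bigl(\pi(e_j,1)-e_j\bigr).$$

**Lemma 4.1** *In every equilibrium, $x_{bg}>0$ if and only if $e_0<\theta$. If $e_0=\theta$, then $p_g=p_h=1$ and $p_j=\pi(e_j,1)$ for $1\le j\le k$.*

**Proof.** For some $\kappa>0$, buyer 0 spends $\kappa p_j^{1-\sigma}$ on each good $j$ that it values. Since goods $1,\dots,k$ clear, $p_j=\pi(e_j,\kappa)$ and
$$e_0=x_{0g}+\sum_{j=1}^k\bigl(\pi(e_j,\kappa)-e_j\bigr).$$

If $x_{bg}=0$, then $p_h=1$ and $x_{0g}=p_g\ge1$. Hence $\kappa=p_g^\sigma\ge1$ and $e_0\ge\theta$, with equality only when $p_g=\kappa=1$.

If $x_{bg}>0$, then $x_{0g}<p_g\le p_h<1$. Hence $\kappa<p_g^\sigma<1$ and $e_0<\theta$. ■

**Lemma 4.2** *Suppose that a deterministic algorithm finds an optimal edge set of $\mathrm{Threshold}_k$ for all positive rational budgets. On any such input with $e_0=\theta$, it tests a nonzero function $F\in\mathbb Q(e_0,\dots,e_k)$ that vanishes at this input.*

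**Proof.** Otherwise every tested function is identically zero or has constant sign near the input. After a small rational decrease of $e_0$, the algorithm follows the same path and gives the same answer. This contradicts Lemma 4.1. ■

### 4.2 Rational points on the threshold

In this subsection and the next, $\sigma=\mu/\nu\ne1$, where $\mu$ and $\nu$ are coprime positive integers. Put
$$q=\max(\mu,\nu)\ge2,\qquad\varphi(t)=t^\nu-t^{\nu-\mu},\qquad\psi(t)=t^{\nu-\mu}.$$
The function $\varphi$ has degree $q$. For $z>1$ we have $\varphi(z)>0$ and $\pi(\varphi(z),1)=z^\nu$. Hence, for integers $z_1,\dots,z_k\ge2$, the budgets
$$e_j=\varphi(z_j)\quad(1\le j\le k),\qquad e_0=1+\sum_{j=1}^k\psi(z_j)\tag{3}$$
satisfy $e_0=\theta$. By Lemma 4.1, the equilibrium prices for these budgets are integers.

**Lemma 4.3** *Let $\Lambda$ be an algebraically closed field of characteristic zero, and let $E$ be the Galois closure of $\Lambda(t)$ over $\Lambda(\varphi)$. There is an automorphism $\omega$ of $E$ over $\Lambda(\varphi)$ with $\omega\psi-\psi\notin\Lambda$.*

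**Proof.** Suppose that $\psi\in\Lambda(\varphi)$. Then $\Lambda(\varphi)$ contains $t^{\nu-\mu}$ and $t^\nu=\varphi+\psi$. The exponents are coprime, so it contains $t$. This contradicts $[\Lambda(t):\Lambda(\varphi)]=q\ge2$.

Thus some $\omega$ moves $\psi$. If $\omega\psi=\psi+c$ with $c\in\Lambda$, then $c\ne0$ and $\omega^j\psi=\psi+jc$ for all $j$. This is impossible, because $\omega$ has finite order. ■

**Lemma 4.4** *Let $\Gamma\in\mathbb Q[s,e_2,\dots,e_k]$ be nonzero, with degree less than $2^{k-1}$ in $s$. Then*
$$\Gamma\Bigl(1+\sum_{j=2}^k\psi(z_j),\ \varphi(z_2),\dots,\varphi(z_k)\Bigr)$$
*is a nonzero Laurent polynomial in the indeterminates $z_2,\dots,z_k$.*

**Proof.** Work in an algebraic closure of $\mathbb Q(z_2,\dots,z_k)$. Apply Lemma 4.3 with $\Lambda=\overline{\mathbb Q}$ and $t=z_j$. It gives a nonzero $z_j'$, algebraic over $\mathbb Q(z_j)$, such that $\varphi(z_j')=\varphi(z_j)$ and $\eta_j=\psi(z_j')-\psi(z_j)$ is transcendental over $\mathbb Q$. Then $z_j$ is algebraic over $\mathbb Q(\eta_j)$. It follows that $\eta_2,\dots,\eta_k$ are algebraically independent, and so their $2^{k-1}$ subset sums are distinct.

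If the Laurent polynomial were zero, it would still vanish after replacing any subset of the $z_j$ by the corresponding $z_j'$. The polynomial $\Gamma(s,\varphi(z_2),\dots,\varphi(z_k))$ would then have $2^{k-1}$ distinct roots $s$. But it is nonzero, since the $\varphi(z_j)$ are algebraically independent, and its degree is less than $2^{k-1}$. ■

### 4.3 Comparing two degrees

For $F\in\mathbb Q(e_0,\dots,e_k)$, define
$$\widetilde F(t,s,e_2,\dots,e_k)=F(s+\psi(t),\varphi(t),e_2,\dots,e_k).$$
The substituted functions are algebraically independent, so $F\mapsto\widetilde F$ is an embedding of fields. The inputs (3) correspond to $t=z_1$ and $s=1+\sum_{j\ge2}\psi(z_j)$. Changing $t$ moves the input along the threshold, and changing $s$ moves it across.

**Lemma 4.5** *Let $C=2\,q!$. For every nonzero $F$, we have $\deg_s\widetilde F\le C\deg_t\widetilde F$.*

**Proof.** Let $\Lambda$ be the algebraic closure of $\mathbb Q(e_2,\dots,e_k)$. Write $\widetilde F=P/Q$ in lowest terms, and put $m=\deg_s\widetilde F$ and $d=\deg_t\widetilde F$. After replacing $F$ by $1/F$ if necessary, $P$ has degree $m$ in $s$. Let $P_m(t)$ be its leading coefficient.

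Regard $F$, with $e_1=\varphi$, as a function of $e_0$ over $\Lambda(\varphi)$. Let $\Phi$ be its monic numerator. Extending the field and translating the variable preserve coprimality, so $\Phi(s+\psi)=P(t,s)/P_m(t)$. Thus $\Phi$ has degree $m$. Moreover, for every $c\in\mathbb Q$, the element $y=\Phi(c+\psi)$ of $\Lambda(t)$ has degree at most $d$.

Take $E$ and $\omega$ from Lemma 4.3. We use the fact that an element $y\in E\setminus\Lambda$ has exactly $[E:\Lambda(y)]$ poles, counted with multiplicity [17, Theorem 1.4.11]. Since $[E:\Lambda(t)]\le q!$, each of $y$ and $\omega y$ has at most $q!\,d$ poles. The same fact gives a normalized discrete valuation $v$ of $E$ over $\Lambda$ with $v(\omega\psi-\psi)\le-1$.

Extend $v$ to a field containing the roots $\beta_1,\dots,\beta_m$ of $\Phi$, listed with multiplicity. Choose $c\in\mathbb Q$ so that
$$v(c+\psi-\beta_i)\le0\quad\text{and}\quad v(c+\omega\psi-\beta_i)\le0\qquad\text{for all }i.$$
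Each condition excludes at most one $c$, because nonzero constants have valuation 0.

For each $i$, the two elements differ by $\omega\psi-\psi$, so one of them has valuation at most $-1$. Since $\omega$ fixes the coefficients of $\Phi$, we have $\omega y=\Phi(c+\omega\psi)$. Summing over $i$ gives
$$-2\,q!\,d\le v(y)+v(\omega y)\le-m.\qquad■$$

### 4.4 The size of the numbers

**Theorem 4.1** *Fix $\sigma\in(0,\infty)$, and consider deterministic algorithms that find an optimal edge set of every $\sigma$-market with rational data.*

*i. If $\sigma=1$, there is a strongly polynomial algorithm.*

*ii. Let $\sigma\ne1$ be rational, and let $n=2k+4$ be sufficiently large. If an algorithm uses at most $W$ operations on markets with $n$ buyers and goods, then it produces a number of size $\Omega(2^{n/4})$ on some instance of $\mathrm{Threshold}_k$ whose data have size $O(n(n+W))$ and whose equilibrium prices are integers. The implied constants depend only on $\sigma$.*

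*iii. If $\sigma$ is irrational, no algorithm uses a bounded number of operations, even for $n=6$.*

*Thus a strongly polynomial algorithm exists if and only if $\sigma=1$.*

**Proof of Statement (i).** Buyer 0 spends $e_0U_{0j}/\sum_lU_{0l}$ on good $j$ at all prices. For each $j$ with $U_{0j}>0$, introduce a linear buyer with this budget who values only $j$. Delete buyer 0, and apply a strongly polynomial algorithm for linear markets [16, 19]. ■

**Proof of Statement (ii).** Put $D=\lfloor2^{k/2}/(5\sqrt C)\rfloor$, and assume that $k$ is large enough that $D\ge q$. Restrict the algorithm to $\mathrm{Threshold}_k$.

For every nonzero function $F$ on any path, including the inputs, write $\widetilde F=P_F/Q_F$ with coprime polynomials in $t,s,e_2,\dots,e_k$. By induction along the path, these polynomials have total degree at most $q2^W$. Call $F$ *moderate* if $\deg_t\widetilde F\le2D$.

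*We first fix $z_2,\dots,z_k$ so that no moderate function loses degree.* For moderate $F$, regard $P_F$ and $Q_F$ as polynomials in $t$. Let $\Gamma_F$ be the product of their two leading coefficients and their resultant, where the resultant of two constants is 1. This is a nonzero polynomial in $s,e_2,\dots,e_k$.

By Lemma 4.5, the coefficients of $P_F$ and $Q_F$ have degree at most $2CD$ in $s$. The resultant is a determinant of order at most $4D$ in these coefficients. Therefore
$$\deg_s\Gamma_F\le(4D+2)\cdot2CD\le12CD^2<2^{k-1}.$$

By Lemma 4.4, each $\Gamma_F$ gives a nonzero Laurent polynomial in $z_2,\dots,z_k$. There are $2^{O(W+k)}$ of these, so their product is a nonzero Laurent polynomial with exponents of absolute value $2^{O(W+k)}$. It is therefore nonzero at some integer point with $2\le z_j\le2^{O(W+k)}$. Fix such a point.

Substitute the corresponding values of $s,e_2,\dots,e_k$. For each moderate $F$, the polynomials $P_F$ and $Q_F$ remain nonzero and coprime, and keep their degrees in $t$. Their quotient is a nonzero function $f_F\in\mathbb Q(t)$ with
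$$\deg f_F=\deg_t\widetilde F.\tag{4}$$

Suppose that the input (3) with $z_1=t$ follows a path containing $F$, and let $y$ be the number computed for $F$. Cross-multiplying with a representation of $F$ whose denominator is nonzero at this input gives $P_F(t)=y\,Q_F(t)$. By coprimality, $Q_F(t)\ne0$, and so $y=f_F(t)$.

*We next find a moderate function of large degree on a frequently used path.* Let $\lambda=12q\,3^W$, and let $z_1=t$ range over $2,\dots,\lambda^{10}+1$. Some path is followed by a set $X$ of at least $\lambda^9$ of these inputs.

Suppose that every nonzero function on this path has $\deg_t\widetilde F\le D$. Then all of them are moderate. Those that are tested vanish at no more than $Wq2^W<|X|$ points of $X$ in total. So at some point of $X$ none of them vanishes, contrary to Lemma 4.2.

Let $F$ be the first function on the path with $\deg_t\widetilde F>D$. It is not an input or a constant, since those have degree at most $q\le D$. It thus combines two functions of degree at most $D$, and so it is moderate. By (4),
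$$D<\deg f_F\le q2^W\le\lambda/12.$$

By Lemma 2.1, for some $t\in X$ the algorithm computes a number $f_F(t)$ of size at least $D=\Omega(2^{n/4})$. Every $z_j$ has size $O(W+k)$, so the budgets (3) have size $O(k(W+k))$. ■

**Proof of Statement (iii).** Take $k=1$. The threshold contains the curve
$$(e_0,e_1)=(1+p^{1-\sigma},\ p-p^{1-\sigma}),\qquad p>1.$$
A nonzero polynomial in $e_0$ and $e_1$ becomes a nonzero polynomial in $p$ and $p^{1-\sigma}$. Its monomials are powers of $p$ with distinct real exponents, so it does not vanish on the whole curve.

An algorithm with a bounded number of operations computes finitely many nonzero rational functions. Choose a point of the curve at which none of their numerators and denominators vanishes. All rational inputs near this point follow the same path. They include inputs on both sides of the threshold, which contradicts Lemma 4.1. ■

## 5 Summary

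We showed that a strongly polynomial algorithm for Fisher's linear model must make $\Omega(n/\log n)$ successive rounds of comparisons. We also showed that one buyer with constant elasticity $\sigma\in(0,\infty)$, $\sigma\ne1$, makes it impossible to find an optimal edge set deterministically in strongly polynomial time.

The first bound is within a factor $O(\log^2n)$ of the bound on the number of phases in Orlin's algorithm. Each of his phases contains many rounds, however, and we have not proved a matching upper bound on rounds. Neither result covers algorithms with a unit-cost floor operation or access to the bits of the data. The first holds for integral data, while the second uses the requirement that the algorithm accept rational budgets.
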